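# Stability of state reconstruction from the finite-time statistics of a flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Each state of a flow determines a probability measure, the distribution of an observable over a time window. Das, Giannakis and Székely compare states through the Hellinger distance between smoothed versions of these measures. We determine how well this distance controls the distance between states. We consider smooth flows on $n$-manifolds, Gaussian smoothing, and compact sets that avoid equilibria and periodic orbits no longer than the window.

For a generic scalar observable, states at distance $\varepsilon$ have Hellinger distance at least $c\,\varepsilon^{\kappa}$, with $\kappa=n^2/2+O(n^{3/2})$. For a nonempty open set of observables, no exponent below $n^2/2-O(n\log n)$ is valid. This set can be taken to be dense if the flow has a hyperbolic equilibrium with simple eigenvalues and the window length avoids a discrete set. For $\mathbb R^d$-valued observables, the best exponent that holds generically has order $n^{1+1/d}$ for fixed $d$, and it equals $2\lfloor n/d\rfloor+1$ when $n<3d$.

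## 1. Introduction

Data-driven analysis of a partially observed dynamical system usually begins by replacing the hidden state with a function of its recent history. The classical choice is a vector of delayed measurements. For a generic diffeomorphism of a compact manifold and a generic observable, sufficiently many delays give a smooth embedding [1, 2]. The state is then a Lipschitz function of the data. Quantitative and almost-everywhere versions of this stability are studied in [3, 4].

A second family of methods keeps the distribution of the measurements and discards their order [5, 6, 7]. Das, Giannakis and Székely [8] develop this approach for deterministic flows. They associate to a state $x$ the distribution $p_x$ of an observable $f$ over a window, smooth it with a kernel, and use Hellinger distances to extract features and reconstruct moments. Their embedding statement [8, Theorem 3] is topological and assumes that $f$ is injective, while their experiments use partial observations. This raises the question of whether generic partial observations give a stable embedding, as delay coordinates do.

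We show that they give an embedding with a Hölder inverse away from equilibria and short periodic orbits, but that the exponent deteriorates quickly with the dimension. Sliding the window by a time $h$ adds one short arc of observations and removes another. By moving the state, one can make both arcs nearly constant and also make many of their moments agree. With $n$ state variables and one measured quantity, the arcs can have amplitude about $h^{n/2}$ and share about $n$ moments. Smooth statistics then change by only about $h^{n^2/2}$. We prove that this occurs robustly, and that a generic observable does no worse to leading order in the exponent.

## 2. Contributions and outline of the paper

Section 3 gives the assumptions and defines the stability exponent $\kappa(f)$. Section 4 contains the main result, Theorem 1, which identifies the leading term $n^2/2$ for scalar observables. Theorem 2 treats vector observables. Theorem 3 shows that a suitable equilibrium makes the lower bounds hold for an open dense set of observables. In Section 5, Theorem 4 converts these bounds into estimation rates.

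All proofs are in Section 6. The constant $1/2$ rests on two facts about polynomials. Lemma 8 constructs nondegenerate pairs of real polynomials of degree less than $r$ with $2r-O(\log r)$ equal moments. Lemma 9 limits the number of vanishing moments of a composite polynomial. Section 7 considers the systems used in [8], and Section 8 concludes.

| Notation | Description |
|---|---|
| $n,\ d$ | dimensions of the state space and the data space |
| $m,\ r$ | $m=\lfloor n/d\rfloor$ and $r=\lceil m/2\rceil$ |
| $\tau$ | window length |
| $U$ | states that do not return to themselves within time $\tau$ |
| $p_x,\ \rho_x$ | window measure and its smoothed density |
| $J_\gamma(x)$ | the statistic $\int\gamma\,dp_x$ |

## 3. Window measures and their Hellinger geometry

The following two assumptions hold throughout.

**Assumption 1.** $X$ is a connected $C^\infty$ Riemannian manifold of dimension $n\ge1$ without boundary, and $\Psi_t$ is a $C^\infty$ flow on $X$ with generator $V$. The window length is $\tau>0$, and the set
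$$U=\{x\in X:\ \Psi_t x\ne x\ \text{ for all } 0<t\le\tau\}$$
is nonempty.

The set $U$ is invariant. It is open because every point outside it has a period in $[\tau/2,\tau]$. Some restriction on periodic orbits is necessary even for injective $f$, since $p_x$ is constant along an orbit whose period divides $\tau$.

For $f\in C^\infty(X;\mathbb R^d)$, put
$$p_x=\frac1\tau\int_{-\tau}^0\delta_{f(\Psi_t x)}\,dt,\qquad J_\gamma(x)=\int\gamma\,dp_x .$$
The space of observables carries the topology of uniform convergence of all derivatives on compact sets. It is a Baire space, and *generic* means belonging to a residual set.

**Assumption 2.** The smoothing kernel is a centered isotropic Gaussian density $\eta$ of fixed bandwidth, and the reference measure is Lebesgue measure.

With $\rho_x=\eta*p_x$, the distance of [8] becomes
$$d_H(x,x')=\big\|\sqrt{\rho_x}-\sqrt{\rho_{x'}}\big\|_{L^2(\mathbb R^d)}.$$

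**Definition.** The *stability exponent* $\kappa(f)$ is the infimum of the numbers $\kappa>0$ such that, for each compact $Z\subset U$, there is $c>0$ with
$$d_H(x,x')\ge c\,\operatorname{dist}(x,x')^{\kappa},\qquad x,x'\in Z. \tag{1}$$
If there is no such number, $\kappa(f)=\infty$.

Inequality (1) says that the state is a $1/\kappa$-Hölder function of its smoothed window measure.

The signals at the two ends of the window are
$$a_x(s)=f(\Psi_s x),\qquad b_x(s)=f(\Psi_{s-\tau}x).$$
Cancelling the common part of two windows gives
$$J_\gamma(\Psi_hx)-J_\gamma(x)=\frac1\tau\int_0^h\big[\gamma(a_x(s))-\gamma(b_x(s))\big]\,ds. \tag{2}$$

## 4. Stability exponents

### 4.1 Scalar observables

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $d=1$ and $n\ge2$.*

*(a) For generic $f$,*
$$\kappa(f)\le \frac{n^2}{2}+3(n+1)^{3/2}.$$

*(b) For all $f$ in a nonempty open set,*
$$\kappa(f)\ge\max\Big\{\frac{n^2}{4},\ \frac{n^2}{2}-3n\log_2 n\Big\}.$$

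A residual set meets every nonempty open set. Hence the least exponent valid for generic observables is $(1/2+o(1))n^2$, uniformly over the flows and windows in Assumption 1.

### 4.2 Vector observables

**Theorem 2.** *Let Assumptions 1 and 2 hold. Put $m=\lfloor n/d\rfloor$, $r=\lceil m/2\rceil$ and $q=\lceil (n+2)^{1/d}\rceil$.*

*(a) For generic $f$, $\ \kappa(f)\le\min\{2mr+1,\ 4dq^{d+1}+1\}$.*

*(b) For all $f$ in a nonempty open set, $\ \kappa(f)\ge\max\{2m+1,\ r^{1+1/d}\}$.*

For fixed $d$, both bounds have order $n^{1+1/d}$. When $n<3d$, they coincide and equal $2m+1$. In particular, Lipschitz stability is generic if and only if $d>n$.

### 4.3 Flows with an equilibrium

Theorems 1 and 2 leave open whether the unfavorable observables form a small open set. For many flows they are dense.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and suppose that the flow has a hyperbolic equilibrium whose linearization has $n$ distinct eigenvalues. For all $\tau>0$ outside a discrete set, the following bounds hold on an open dense set of observables:*

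- *the bound of Theorem 1(b), if $d=1$ and $n\ge2$;*
- *the bound of Theorem 2(b), with $m$ and $r$ computed from $n-1$ in place of $n$.*

*If the eigenvalues are real, no value of $\tau$ is excluded.*

For such a flow and window, a generic scalar observable satisfies both parts of Theorem 1.

**Remark.** The states that witness the lower bounds stay a fixed distance from the equilibrium. The bounds also apply to any finite family of features that are Lipschitz with respect to $d_H$. This includes moments (Lemma 5) and the continuous extensions of the kernel eigenfunctions of [8] with nonzero kernel eigenvalue.

## 5. Reconstruction from unordered samples

The density $\rho_x$ is the law of $f(\Psi_t x)+\xi$, where $t$ is uniform on $[-\tau,0]$ and $\xi$ is independent Gaussian noise. It therefore describes a noisy reading whose time stamp has been lost. Suppose that $\Psi$ and $f$ are known and that $S$ independent readings are available. The minimax error on a compact set $Z\subset U$ is
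$$\mathcal R_S(Z)=\inf_{\hat x}\ \sup_{x\in Z}\ \mathbb E_x\operatorname{dist}(\hat x,x).$$

**Theorem 4.** *Let $\kappa^+$ be an upper bound from Theorem 1 or 2. For generic $f$ and every compact $Z\subset U$,*
$$\mathcal R_S(Z)\le C\,S^{-1/(2\kappa^+)}.$$
*Let $\kappa^-$ be a lower bound from Theorems 1–3. The corresponding open set can be chosen so that each $f$ in it admits a compact $Z\subset U$ with*
$$\mathcal R_S(Z)\ge c\,S^{-1/(2\kappa^-)}.$$
*The constants $c,C>0$ do not depend on $S$.*

**The role of dimensionality.** In the setting of Theorem 3, take a generic scalar observable and a sufficiently large compact set $Z$. The number of readings needed for uniform accuracy $\varepsilon$ lies between two powers of $1/\varepsilon$, each with exponent $(1+o(1))n^2$. A second measured quantity lowers the order of the exponent to $n^{3/2}$.

**Strength and limitations.** No ergodicity or genericity of the flow is needed in Theorems 1 and 2. The exponent describes the worst states in a compact set. We do not claim that these states lie on a prescribed attractor, or that the lower bounds hold for every specially designed observable. Windows are continuous in time. For fixed $d\ge2$ we obtain the order of growth but not the leading constant.

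**Comparison with previous works.** The closest result is the topological embedding statement of [8]. The stability results [3, 4] use ordered delays. Recent work on identification from distributions or finitely many statistics includes [9, 10], and [11] estimates noisy curves by moments. We know of no earlier bound on the exponent in (1).

Several of our tools have precedents. Passing from matched moments to small distances between Gaussian mixtures is standard in mixture estimation [12, 13]. The genericity arguments follow Thom's transversality method. Lemma 9 applies a differential operator to a Cauchy transform, an idea of Kisunko [14] used by Batenkov and Binyamini [15]. It also studies inverse branches at infinity through roots of unity, as in [16, 17].

For the problem in Lemma 9, the general bound of [15] has order $nj$. This would lose the constant $1/2$ in Theorem 1. We use the composite structure to obtain order $(n+j)\sqrt j$.

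## 6. Proofs of theorems

The letters $c,C$ denote positive constants that may change from line to line. Spaces of polynomials of bounded degree carry the Euclidean norm of the coefficients. A *regular zero* of a map is a zero at which its derivative is onto.

### 6.1 Moments and the Hellinger distance

**Lemma 5.** *Let $x,x'$ range over a compact set, and let $\Omega$ be a closed ball containing the supports of their window measures.*

*(i) For each polynomial $\gamma$, $\ |J_\gamma(x)-J_\gamma(x')|\le C_\gamma\, d_H(x,x')$.*

*(ii) If $|J_\gamma(x)-J_\gamma(x')|\le\varepsilon\|\gamma\|_{C^l(\Omega)}$ for all smooth $\gamma$, then $d_H(x,x')\le C_l\,\varepsilon$.*

*Proof.* Gaussian convolution is invertible on polynomials of any bounded degree. Thus $J_\gamma(x)=\int\tilde\gamma\rho_x$ for a polynomial $\tilde\gamma$. By Cauchy–Schwarz,
$$|J_\gamma(x)-J_\gamma(x')|\le d_H(x,x')\,\big\|\tilde\gamma\,(\sqrt{\rho_x}+\sqrt{\rho_{x'}})\big\|_{L^2},$$
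and the last factor is bounded. This proves (i).

For (ii), we have $\rho_x(z)\ge C^{-1}e^{-C|z|}\eta(z)$ and $\|\eta(z-\cdot)\|_{C^l(\Omega)}\le Ce^{C|z|}\eta(z)$. Therefore
$$d_H(x,x')^2\le\int\frac{(\rho_x-\rho_{x'})^2}{\rho_x}\le C^3\varepsilon^2\int e^{3C|z|}\eta(z)\,dz.\qquad\square$$

### 6.2 Proofs of Theorems 1(b) and 2(b)

Say that $f$ has *near-collisions of order $\kappa$* if there is a compact $Z\subset U$ such that, for every small $h>0$, some $x_h$ satisfies
$$x_h,\ \Psi_hx_h\in Z,\qquad d_H(x_h,\Psi_hx_h)\le Ch^\kappa .$$
Since $V\neq0$ on $Z$, the distance between these two states is comparable to $h$. It follows that $\kappa(f)\ge\kappa$. By (2) and Lemma 5, near-collisions of order 1 always exist, which settles the case $m=0$.

In Lemmas 6–8, $m$ and $r$ are arbitrary positive integers. Let $a_i(x)$ and $b_i(x)$ be the Taylor coefficients of $a_x$ and $b_x$ at $s=0$, and define
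$$\mathcal C_m=(a_i-b_i)_{0\le i<m}\in\mathbb R^{dm},$$
$$\mathcal F_r=(a_0-b_0,\ a_1,\dots,a_{r-1},\ b_1,\dots,b_{r-1})\in\mathbb R^{d(2r-1)}.$$
We use Brouwer's theorem in the following form: a continuous map $w\mapsto w+e(w)$ on the ball $|w|\le R$, with $|e|\le R$, has a zero.

**Lemma 6.** *If $\mathcal C_m$ has a regular zero $x_0\in U$, then $f$ has near-collisions of order $2m+1$.*

*Proof.* Let $\xi_1,\dots,\xi_m$ be the Gauss–Legendre nodes of $[0,1]$. For $0\le i<m$, take the divided difference of $a_x-b_x$ at $h\xi_1,\dots,h\xi_{i+1}$. Together these define a continuous map of $x$ that converges to $\mathcal C_m$ uniformly near $x_0$ as $h\to0$.

Compose this map with a local right inverse of $\mathcal C_m$. For small $h$, Brouwer's theorem gives a zero $x_h$ in a fixed compact neighborhood of $x_0$. The integrand in (2) then vanishes at all the nodes $h\xi_i$. The error bound for Gaussian quadrature bounds its integral by $Ch^{2m+1}\|\gamma\|_{C^{2m}}$. Apply Lemma 5(ii). $\square$

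Let $\mathcal P_r$ be the space of $\mathbb R^d$-valued polynomials of degree less than $r$. For a continuous curve $A$, put
$$\Phi_K(A)=\Big(\int_0^1A(u)^\alpha\,du\Big)_{1\le|\alpha|\le K}.$$
An *$(r,K)$-pair* is a regular zero of $(A,B)\mapsto\Phi_K(A)-\Phi_K(B)$ on $\mathcal P_r\times\mathcal P_r$. It remains a pair if $r$ is increased.

**Lemma 7.** *If an $(r,K)$-pair exists and $\mathcal F_r$ has a regular zero $x_0\in U$, then $f$ has near-collisions of order $r(K+1)+1$.*

*Proof.* Adding the same constant vector to $A$ and $B$ transforms $\Phi_K(A)-\Phi_K(B)$ by an invertible linear map. Hence there is still a regular zero after restriction to $B(0)=0$. We obtain a continuous family $(A_w,B_w)$, $|w|\le R$, with
$$B_w(0)=0,\qquad\Phi_K(A_w)-\Phi_K(B_w)=w.$$

Set $\sigma=\Lambda h^r$, where $\Lambda$ is a large constant. The coefficients of $\sigma A_w(s/h)$ and $\sigma B_w(s/h)$ are $O(\Lambda h)$. For small $h$, a local right inverse of $\mathcal F_r$ gives a state $x=x(h,w)$, continuous in $w$, for which these are the Taylor polynomials of degree $r-1$ of $a_x-y_0$ and $b_x-y_0$. Here $y_0=b_x(0)$.

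The state lies in a fixed compact neighborhood of $x_0$, so both Taylor remainders are $O(h^r)$ on $[0,h]$. For $u\in[0,1]$ this gives
$$\frac{a_x(hu)-y_0}{\sigma}=A_w(u)+O(\Lambda^{-1}),\qquad \frac{b_x(hu)-y_0}{\sigma}=B_w(u)+O(\Lambda^{-1}),$$
with constants independent of $\Lambda,h,w$. The difference of $\Phi_K$ at these two rescaled curves is $w+O(\Lambda^{-1})$. Fix $\Lambda$ large. By Brouwer's theorem, the difference vanishes for some $w$.

For that state, the integral in (2) is zero for every polynomial of degree at most $K$. Both arcs stay within $C\sigma$ of $y_0$. Expanding a smooth $\gamma$ at $y_0$ bounds (2) by $Ch\sigma^{K+1}\|\gamma\|_{C^{K+1}}$. Apply Lemma 5(ii). $\square$

**Lemma 8.** *(i) An $(r,K)$-pair exists whenever $r\ge K^d$.*

*(ii) If $d=1$, then for every $r\ge1$ there is an $(r,K)$-pair with $K+1\ge2r-6\log_2r$.*

*Proof.* (i) For $K=1$ take $A=B=0$. For $K\ge2$ take
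$$A(u)=B(u)=(u,u^K,\dots,u^{K^{d-1}}).$$
A covector annihilating the image of $D\Phi_K(A)$ is a polynomial $\gamma$ of degree at most $K$, without constant term, such that $\int_0^1\nabla\gamma(A)\cdot P=0$ for all $P\in\mathcal P_r$. The degree of $\nabla\gamma(A)$ is at most $(K-1)K^{d-1}<r$. Taking $P=\nabla\gamma(A)$ gives $\nabla\gamma(A)=0$. Monomials of degree less than $K$ restrict to distinct powers of $u$ along $A$, so $\gamma=0$.

(ii) We first prove that
$$\text{an }(l,K)\text{-pair yields a }(2l+2,\ K+2l)\text{-pair}. \tag{3}$$
The idea is to compare a polynomial with a small translate of itself, and to place the given pair at the two ends of the interval.

Let $W_0(u)=u^l(1-u)^{l+1}$. We claim that the square matrix
$$\Big(\int_0^1W_0^t\,u^i\,du\Big)_{K\le t<K+2l,\ \ 0\le i<2l} \tag{4}$$
is invertible. Divide row $t$ by $\int_0^1W_0^t$. By the beta integral, its entries become
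$$R_i(t)=\prod_{k=1}^{i}\frac{lt+k}{(2l+1)t+k+1}.$$
For $1\le i<2l$, consider $t_i=-(i+1)/(2l+1)$. The number $lt_i$ is not an integer, because $\gcd(l,2l+1)=1$. Hence $R_i$ has a pole at $t_i$, while $R_0,\dots,R_{i-1}$ do not. The $R_i$ are therefore linearly independent. A nonzero combination of them has a numerator of degree at most $2l-1$, so it cannot vanish at $2l$ positive integers. This proves the claim.

Now let $(P,Q,T)$ range over a bounded subset of $\mathcal P_l\times\mathcal P_l\times\mathcal P_{2l}$. For small $\varepsilon>0$ put
$$\sigma=\varepsilon^{l-1/2},\qquad\theta=\varepsilon\sigma^{K+1/2}.$$
By Hermite interpolation, there is a unique $H\in\mathcal P_{2l}$ whose Taylor polynomials of degree $l-1$ at $1$ and at $0$ are $\sigma P((u-1)/\varepsilon)$ and $\sigma Q(u/\varepsilon)$, respectively. It satisfies $H=O(\varepsilon^{1/2})$. The polynomial $W=W_0+H$ obeys
$$W(1+\varepsilon u)=\sigma\big(P(u)+O(\varepsilon^{1/2})\big),\qquad W(\varepsilon u)=\sigma\big(Q(u)+O(\varepsilon^{1/2})\big).$$

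Define $A(u)=W(u+\varepsilon)$ and $B=W-\theta T$, both in $\mathcal P_{2l+2}$. Since
$$\int_0^1(A^k-W^k)=\int_1^{1+\varepsilon}W^k-\int_0^\varepsilon W^k,$$
we have
$$\int_0^1(A^k-B^k)=\varepsilon\sigma^k\Big(\int_0^1(P^k-Q^k)+o(1)\Big)+\theta\Big(k\int_0^1W_0^{k-1}T+o(1)\Big).$$
Divide by $\varepsilon\sigma^k$ when $k\le K$, and by $\theta$ when $K<k\le K+2l$. As $\varepsilon\to0$, the resulting map of $(P,Q,T)$ converges to
$$\Big(\Phi_K(P)-\Phi_K(Q),\ \Big(k\int_0^1W_0^{k-1}T\Big)_{K<k\le K+2l}\Big).$$
These are polynomial maps of bounded degree, so their derivatives converge too. By (4), the limit has a regular zero at the given pair with $T=0$. The map therefore has a regular zero for small $\varepsilon$. By the chain rule, the corresponding $(A,B)$ is a $(2l+2,K+2l)$-pair. This proves (3).

For $r\le3$, assertion (ii) follows from (i) with $K=r$. For $r\ge4$ take $l=\lfloor r/2\rfloor-1$, so that $r-3\le2l\le r-2$. Induction and (3) give a pair with
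$$K+1\ge4l-6\log_2l\ge2r-6-6(\log_2r-1)=2r-6\log_2r.\qquad\square$$

**Completion of the proofs.** We construct a regular zero of $\mathcal F_r$ whenever $d(2r-1)\le n$. Choose $x_0\in U$ and flow-box coordinates $(s,z)$ centered there, with $V=\partial_s$. Since $x_0\ne\Psi_{-\tau}x_0$, the germs of $f$ and $f\circ\Psi_{-\tau}$ at $x_0$ can be prescribed independently. Take
$$f=\sum_{i=0}^{r-1}\alpha_is^i+s^re_1,\qquad f\circ\Psi_{-\tau}=\sum_{i=1}^{r-1}\beta_is^i.$$
Here the first entry of $\alpha_{r-1}$ is zero, and all other entries of the $\alpha_i$ and $\beta_i$ are distinct coordinates of $z$. The linear part of $\mathcal F_r$ at $x_0$ consists of these coordinates and $rs$. Thus $x_0$ is a regular zero.

The same construction, with $m$ in place of $r$ and all $\beta_i=0$, gives a regular zero of $\mathcal C_m$ whenever $dm\le n$. Regular zeros persist under small perturbations of $f$.

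Theorem 2(b) follows from Lemma 6, and from Lemmas 7 and 8(i) with $K=\lfloor r^{1/d}\rfloor$. For Theorem 1(b), use $\mathcal F_l$ with $l=\lfloor n/2\rfloor$. The two parts of Lemma 8 give near-collisions of orders at least
$$l(l+1)+1>\frac{n^2}{4}\qquad\text{and}\qquad2l^2-6l\log_2l\ge\frac{n^2}{2}-3n\log_2n.\qquad\square$$

### 6.3 Proof of Theorem 3

Let $x_*$ be the equilibrium and $L$ its linearization. A punctured neighborhood of $x_*$ lies in $U$. Otherwise, points distinct from $x_*$ with periods in $[\tau/2,\tau]$ would converge to $x_*$. Some $e^{tL}$ with $t>0$ would then have eigenvalue 1, contrary to hyperbolicity.

In this proof, $m=\lfloor(n-1)/d\rfloor$ and $r=\lceil m/2\rceil$. We may assume $m\ge1$. When $d=1$ we have $r=\lfloor n/2\rfloor$, the value used for Theorem 1(b).

Both $\mathcal C_m$ and $\mathcal F_r$ vanish at $x_*$ and take values in spaces of dimension less than $n$. If they are submersions at $x_*$, their zero sets have positive dimension and contain regular zeros in $U$. Section 6.2 then applies.

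Write $T=Df(x_*)$. At $x_*$,
$$Da_i=TL^i/i!,\qquad Db_i=TL^ie^{-\tau L}/i!.$$
The maximal minors of $D\mathcal C_m$ and $D\mathcal F_r$ are polynomials in $T$. It suffices to find one complex $T$ for which both derivatives have full rank, because the same then holds for an open dense set of real $T$.

Choose $d$ disjoint sets of $m$ eigenvalues. In an eigenbasis, let the rows of $T$ be the indicators of these sets. Both derivatives split into $d$ blocks. A block of $D\mathcal C_m$ has entries $\lambda^i(1-e^{-\tau\lambda})/i!$, and it is invertible by the Vandermonde determinant and hyperbolicity.

In a block of $D\mathcal F_r$, retain $2r-1$ eigenvalues $\lambda_1,\dots,\lambda_{2r-1}$. The resulting square matrix is singular exactly when a nonzero function
$$\phi(z)=P(z)+Q(z)e^{-z},\qquad \deg P,\deg Q<r,$$
vanishes at the $2r$ distinct points $0,\tau\lambda_1,\dots,\tau\lambda_{2r-1}$.

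If the eigenvalues are real, we may take $\phi$ real. Rolle's theorem gives $r$ zeros of $\phi^{(r)}$, which forces $Q=0$ and then $P=0$. So the matrix is invertible for every $\tau$.

In general, suppose that it is singular along a sequence $\tau\downarrow0$. The normalized functions $\phi$ have a nonzero limit with a zero of order at least $2r$ at the origin. This is impossible, because the limit solves $\partial^r(\partial+1)^r\phi=0$. The determinant is thus a nonzero entire function of $\tau$, and its zeros form a discrete set. $\square$

### 6.4 Vanishing moments of a composite polynomial

**Lemma 9.** *Let $A$ be a complex polynomial of degree $j\ge1$, and let $Q\ne0$ be a polynomial of degree at most $n$. Then*
$$\int_0^1Q(A(u))\,u^i\,du\ne0\quad\text{for some integer }\ 0\le i\le(n+j)\sqrt{2j}+2j.$$

*Proof.* Put $\nu=\lceil\sqrt{j/2}\,\rceil$ and $\delta=\lfloor n/\nu\rfloor$. The elementary bound $\varphi(j)\ge\sqrt{j/2}$ for Euler's function gives $\nu\le\varphi(j)$. The integer $I=j(2\nu+\delta)$ is at most the bound in the statement. Suppose that the integrals vanish for all $i\le I$.

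*A differential equation for $Q$.* The $(\nu+1)(\delta+1)$ polynomials $y^kQ^{(l)}(y)$, with $0\le k\le\delta$ and $0\le l\le\nu$, lie in a space of dimension $n+\delta+1$. They are dependent because $\nu(\delta+1)>n$. Hence a nonzero operator
$$\mathcal L=\sum_{l=0}^{\nu}c_l(y)\,\partial_y^l,\qquad\deg c_l\le\delta,$$
annihilates $Q$. Let $\mathcal L_A=\sum_l c_l(A(z))D^l$ be its pullback, where $D=A'(z)^{-1}\partial_z$.

*The Cauchy transform solves the pulled-back equation.* For large $|z|$, put
$$\Gamma(z)=\int_0^1\frac{Q(A(u))}{z-u}\,du=Q(A(z))\log\frac{z}{z-1}-P(z), \tag{5}$$
where $P$ is a polynomial. Our supposition gives $\Gamma(z)=O(|z|^{-I-2})$.

Let $W=A'(z)^2z(z-1)$, which has degree $2j$. By induction on $l$,
$$D^l\Gamma=Q^{(l)}(A)\log\frac z{z-1}+\frac{P_l}{W^l}$$
for polynomials $P_l$. The logarithms cancel in $\mathcal L_A\Gamma$, so $W^\nu\mathcal L_A\Gamma$ is a polynomial. At infinity it is $O(|z|^{2j\nu+j\delta-I-2})=O(|z|^{-2})$. Therefore $\mathcal L_A\Gamma=0$.

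*This gives too many solutions.* Let $\zeta$ be a primitive $j$-th root of unity. On a half-plane where $\operatorname{Re}y$ is large, choose inverse branches $z_0(y),\dots,z_{\nu-1}(y)$ of $A$ with $z_k/z_0\to\zeta^k$ at infinity. The $\nu+1$ functions $Q,\Gamma(z_0),\dots,\Gamma(z_{\nu-1})$ are all annihilated by $\mathcal L$, so they are linearly dependent.

Put $g_k=z_k/(z_k-1)$. Dividing the dependence by $Q$ and using (5), we find $\beta\in\mathbb C^\nu\setminus\{0\}$ such that
$$\sum_k\beta_k\log g_k\in\mathbb C(z_0,\dots,z_{\nu-1}).$$
This field is the function field of a compact Riemann surface. The differential of a meromorphic function has no residues, so
$$\sum_k\beta_k\operatorname{ord}_\xi g_k=0$$
at every point $\xi$ of the surface. These linear equations have integer coefficients, and hence a nonzero integer solution $(e_k)$.

The function $\prod_kg_k^{e_k}$ has neither zeros nor poles, so it is constant. At infinity it equals
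$$1+z_0^{-1}\sum_{k=0}^{\nu-1}e_k\zeta^{-k}+o(|z_0|^{-1}).$$
Thus $\sum_{k<\nu}e_k\zeta^{-k}=0$. This is impossible, since $\zeta^{-1}$ has degree $\varphi(j)\ge\nu$ over $\mathbb Q$. $\square$

### 6.5 Proofs of Theorems 1(a) and 2(a)

Let $m,r,q$ be as in Theorem 2. Fix one of the following three integers:
$$\kappa=2mr+1,\qquad\kappa=4dq^{d+1}+1,\qquad\kappa=rn+I+1\ \ (\text{only if }d=1), \tag{6}$$
where $I=\lfloor\tfrac32(n+1)^{3/2}+n+1\rfloor$. The third is at most $n^2/2+3(n+1)^{3/2}$, since $r\le(n+1)/2$. We prove (1) with this $\kappa$ for generic $f$.

#### Jets that allow collisions along an orbit

Let $\mathcal J$ be the space of pairs $\omega=(a,b)$ of $\mathbb R^d$-valued polynomials of degree at most $\kappa$. For a polynomial $\gamma$, put
$$F_\gamma(\omega,h)=\int_0^h[\gamma(a(s))-\gamma(b(s))]\,ds.$$

Call $\omega$ *degenerate* if there are sequences $\omega_k\to\omega$ and $h_k\downarrow0$ such that $F_\gamma(\omega_k,h_k)=o(h_k^\kappa)$ for every polynomial $\gamma$. Taking $\gamma$ linear shows that a degenerate pair has $a(0)=b(0)$.

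Call $\omega$ *flexible* if there are $c>0$ and a space $E$ spanned by $n+1$ distinct monomials such that
$$|\nabla_\omega F_\gamma(\tilde\omega,h)|\ge c\,\|\gamma\|\,h^\kappa\qquad(\gamma\in E,\ \ |\tilde\omega-\omega|<c,\ \ 0<h<c). \tag{7}$$

**Lemma 10.** *The pairs with $a(0)=b(0)$ that are not flexible lie in a real algebraic subset of $\mathcal J$ of codimension greater than $n$.*

*Proof.* We begin with a criterion for odd $\kappa=2N+1$. Suppose that the linear map
$$E\ni\gamma\longmapsto\nabla\gamma(a(s))\bmod s^{N+1} \tag{8}$$
is injective. For $\tilde a$ near $a$ and $\|\gamma\|=1$, let $P$ be the Taylor polynomial of degree $N$ of $\nabla\gamma(\tilde a(s))$. Then $c\le\|P\|\le C$, and rescaling gives $\|P\|_{L^2(0,h)}\ge ch^{N+1/2}$. For small $h$, the derivative of $F_\gamma$ in the direction $(P,0)$ is
$$\int_0^h\nabla\gamma(\tilde a)\cdot P\ \ge\ \|P\|_{L^2(0,h)}^2-Ch^{N+3/2}\|P\|_{L^2(0,h)}\ \ge\ ch^{2N+1}.$$
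So $\omega$ is flexible. The same holds with $b$ in place of $a$.

*First value in (6).* Here $N=mr$. The conditions
$$a_0=b_0,\qquad a_i=b_i=0\quad(1\le i\le r) \tag{9}$$
on the coefficients define a subspace of codimension $d(2r+1)\ge d(m+1)>n$. Consider a pair with $a_0=b_0$ outside this subspace. By symmetry, we may assume that the first component $a^1$ of $a$ has a nonzero coefficient of degree between $1$ and $r$. Then $Q(a^1)\not\equiv0\bmod s^{N+1}$ for every nonzero $Q$ of degree at most $m$.

It follows that (8) is injective on the polynomials
$$\gamma=Q_1(y_1)+\sum_{i=2}^dQ_i(y_1)y_i,$$
where $Q_1(0)=0$, $\deg Q_1\le m+1$, and $\deg Q_i\le m$ for $i\ge2$. Indeed, the last $d-1$ partial derivatives determine $Q_2,\dots,Q_d$, and the first then determines $Q_1$. This space is spanned by $d(m+1)\ge n+1$ monomials.

*Second value in (6).* Here $N=2dq^{d+1}$. Let $\mathcal Q$ be the span of the monomials $y^\alpha$ with every $\alpha_i<q$. Let $\mathcal B$ be the set of complex polynomial curves $a$ of degree at most $\kappa$ for which $Q\mapsto Q(a)\bmod s^{N+1}$ is not injective on $\mathcal Q\otimes\mathbb C$. This set is an algebraic cone.

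Put $w_1=0$ and $w_i=q^{i-2}$ for $i\ge2$. Consider the $q^d$-dimensional space of curves
$$a=\phi(s)\,(s^{w_1},\dots,s^{w_d}),\qquad\phi\in\operatorname{span}_{\mathbb C}\{s^k:\ q^d\le k<2q^d\}.$$
If $\phi\ne0$ vanishes to order $k$, then $a^\alpha$ vanishes to order $k|\alpha|+\sum_i\alpha_iw_i$. These orders are at most $N$. They are distinct, because the last sum is smaller than $k$ and determines $\alpha_2,\dots,\alpha_d$.

This space therefore meets $\mathcal B$ only at $0$. Every irreducible component of $\mathcal B$ contains $0$, so the affine dimension theorem gives $\operatorname{codim}\mathcal B\ge q^d>n$. Its real points have at least this real codimension. Outside $\mathcal B$, the map (8) is injective on the span of any $n+1$ nonconstant monomials of $\mathcal Q$.

*Third value in (6).* Again exclude (9), and assume that $a_i\ne0$ for some $1\le i\le r$. For $\tilde a$ near $a$ and small $h$, set
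$$\sigma=\max_{i\ge1}|\tilde a_i|h^i\in[ch^r,1],\qquad A(u)=\frac{\tilde a(hu)-\tilde a(0)}{\sigma}.$$
Then $A$ is within $O(h)$ of a fixed compact set: the polynomials of degree at most $r$ that vanish at $0$ and whose largest coefficient has modulus 1. All of these are nonconstant. Since $r\le(n+1)/2$, Lemma 9 and compactness give
$$\max_{0\le i\le I}\Big|\int_0^1Q(A(u))\,u^i\,du\Big|\ge c\|Q\|\qquad(\deg Q\le n).$$

Take $E=\operatorname{span}(y,\dots,y^{n+1})$. For $\gamma\in E$, the polynomial $Q(y)=\gamma'(\tilde a(0)+\sigma y)$ has $\|Q\|\ge c\sigma^n\|\gamma\|$, and
$$\frac{\partial F_\gamma}{\partial a_i}(\tilde\omega,h)=h^{i+1}\int_0^1Q(A(u))\,u^i\,du.$$
One of these derivatives, with $i\le I$, has modulus at least $c\|\gamma\|h^{rn+I+1}$. This is (7). $\square$

We use two standard facts about a nonempty semialgebraic set $\Sigma$. It is a finite union of smooth submanifolds, and $\dim(\overline\Sigma\setminus\Sigma)<\dim\Sigma$ [18, Sections 2.8–2.9].

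**Lemma 11.** *The degenerate pairs lie in a countable union of submanifolds of $\mathcal J$ of codimension greater than $n$.*

*Proof.* By Lemma 10, it suffices to treat pairs that are both degenerate and flexible. There are countably many choices of $E$. Fix one, and let $F:\mathcal J\times\mathbb R\to\mathbb R^{n+1}$ list the $F_\gamma$ for its monomials. The set
$$\Sigma=\{(\omega,h):\ h>0,\ F(\omega,h)=0,\ D_\omega F(\omega,h)\text{ is onto}\}$$
is semialgebraic of dimension at most $\dim\mathcal J-n$. Hence $\overline\Sigma\cap\{h=0\}$ has dimension at most $\dim\mathcal J-n-1$.

Let $\omega$ satisfy (7) and be degenerate, with sequences $\omega_k,h_k$. Choose $\tilde\omega_k$ minimizing
$$|F(\tilde\omega,h_k)|+\tfrac c2h_k^\kappa\,|\tilde\omega-\omega_k|$$
over $\tilde\omega\in\mathcal J$, with $c$ from (7). Comparison with the value at $\omega_k$ gives $\tilde\omega_k\to\omega$.

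For large $k$ we must have $F(\tilde\omega_k,h_k)=0$. Otherwise, (7) would give the first term a gradient of norm at least $ch_k^\kappa$, twice the Lipschitz constant of the second term, contradicting minimality. Inequality (7) also shows that $D_\omega F$ is onto there. Thus $(\omega,0)\in\overline\Sigma$. $\square$

#### Generic observables

Let $\omega_f(x)\in\mathcal J$ be the pair of Taylor polynomials of degree $\kappa$ of $a_x$ and $b_x$. For $v\in T_xX$ and $t\in[-\tau,0]$, write
$$g(t)=f^1(\Psi_tx),\qquad w(t)=Df^1(\Psi_tx)\,D\Psi_t(x)v,$$
where $f^1$ is the first component of $f$.

**Lemma 12.** *A generic $f$ has the following properties at every $x\in U$.*

1. *Every level set of $g$ in $[-\tau,0]$ is finite.*
2. *The pair $\omega_f(x)$ is not degenerate.*
3. *If $v\notin\mathbb RV(x)$, then $\int_{-\tau}^0g^kw\,dt\ne0$ for some $k\ge0$.*
4. *If $x'\in U\setminus\{x\}$, then $J_\gamma(x)\ne J_\gamma(x')$ for some polynomial $\gamma$.*

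*Proof.* We use the following form of parametric transversality. Let $\Theta(f,z)$ be a continuous vector-valued map, with $z$ in a manifold $M$, that is smooth when $f$ is restricted to any finite-dimensional affine space. Suppose that, for a dense set of $f$, the derivative $D_f\Theta(f,z)$ is onto for every $z$. Then $\Theta(f,M)$ generically avoids any given countable union of submanifolds of codimension greater than $\dim M$.

To see this, exhaust $M$ and each submanifold by compact sets. For compact pieces, avoidance is an open condition. Near an $f$ in the dense set, finitely many perturbation directions make $\Theta$ a submersion near the compact piece of $M$. The preimage of the submanifold has smaller dimension than the space of perturbations, so it projects to a null set. Thus avoidance is also dense.

For property 1, apply this principle to $(V^if^1(x))_{i=1}^{n+1}$ on $U$. Generically this vector never vanishes. At an accumulation point of a level set, however, all derivatives of $g$ would vanish.

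For property 2, apply it to $\omega_f(x)$ and use Lemma 11. The linear map $f\mapsto\omega_f(x)$ is onto because $V(x)\ne0$ and $x\ne\Psi_{-\tau}x$.

For properties 3 and 4, take as the dense set the observables with property 1. For these, the powers of $g$ are linearly independent on every interval.

For property 3, use $(\int g^kw\,dt)_{k=0}^{2n}$ on the $2n$-manifold $\{(x,v):x\in U,\ v\notin\mathbb RV(x)\}$. The window of $x$ is an embedded arc, and $D\Psi_tv$ is not tangent to it. In a small flow box, we can perturb $f^1$ by a function that vanishes on the arc and has a prescribed derivative in the direction $D\Psi_tv$. This leaves $g$ unchanged and adds to $w$ an arbitrary smooth function supported in a short interval. Hence the derivative in $f$ is onto.

For property 4, use $(J_{y_1^k}(x)-J_{y_1^k}(x'))_{k=1}^{2n+1}$ on the manifold of distinct pairs in $U$. The arc $\Psi_{[-\tau,0]}x$ is not contained in $\Psi_{[-\tau,0]}x'$. Otherwise $x=\Psi_tx'$ for some $t\in[-\tau,0)$, and the first arc contains $\Psi_{-\tau-\varepsilon}x'$ for small $\varepsilon>0$. That point is outside the second arc because $x'\in U$. We can therefore perturb $g$ freely on a short interval without changing $p_{x'}$, and the derivative is again onto. $\square$

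#### From orbit pairs to all pairs

Let $f$ have the four properties. We show that for each compact $Z\subset U$ there is an integer $M$ such that
$$\max_{|\alpha|\le M}|J_{y^\alpha}(x)-J_{y^\alpha}(x')|\ge M^{-1}\operatorname{dist}(x,x')^\kappa,\qquad x,x'\in Z. \tag{10}$$
Together with Lemma 5(i), this gives (1).

Suppose that (10) fails for every $M$. Then there are $x_k\ne x_k'$ in $Z$ such that, for every polynomial $\gamma$,
$$J_\gamma(x_k')-J_\gamma(x_k)=o\big(\operatorname{dist}(x_k,x_k')^\kappa\big). \tag{11}$$
Pass to convergent subsequences. By property 4 they have the same limit $x$. In flow-box coordinates at $x$, write $x_k'=\Psi_{h_k}x_k+v_k$, with $v_k$ in the transverse coordinate hyperplane. Exchanging the two points if necessary, assume $h_k\ge0$.

By (11), every limiting direction $v$ of $x_k'-x_k$ satisfies $DJ_\gamma(x)v=0$ for all $\gamma$. Since
$$DJ_{y_1^{l}}(x)v=\frac l\tau\int_{-\tau}^0g^{l-1}w\,dt,$$
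property 3 forces $v\in\mathbb RV(x)$. Hence $|v_k|=o(h_k)$. Combining (2) and (11) gives
$$\frac1\tau\int_0^{h_k}\big[\gamma(a_{x_k})-\gamma(b_{x_k})\big]\,ds+DJ_\gamma(x)v_k=o(h_k^\kappa+|v_k|), \tag{12}$$
uniformly for $\gamma$ of bounded degree and norm.

We claim that $|v_k|=o(h_k^\kappa)$. Otherwise, along a subsequence, $|v_k|\ge ch_k^\kappa$ and $v_k/|v_k|\to v\notin\mathbb RV(x)$. Taking $\gamma=y_1$ in (12) yields
$$|a^1_{x_k}(0)-b^1_{x_k}(0)|=O(h_k+|v_k|/h_k).$$
On $[0,h_k]$, the first components of both arcs thus stay within $O(h_k+|v_k|/h_k)$ of $f^1(x_k)$.

Now take $\gamma=(y_1-f^1(x_k))^l$ with $l\ge\kappa+1$. The integral in (12) is
$$O\big(h_k^{l+1}+|v_k|^l/h_k^{l-1}\big)=o(|v_k|).$$
Dividing (12) by $|v_k|$ and passing to the limit gives
$$\int_{-\tau}^0(g-f^1(x))^{l-1}w\,dt=0\qquad\text{for all }l\ge\kappa+1.$$
Let $\mu=g_*(w\,dt)$, a signed measure with compact support. By the Weierstrass theorem, $(y-f^1(x))^\kappa\mu=0$. So $\mu$ is concentrated at one point. By property 1 it has no atoms, and therefore $\mu=0$. This contradicts property 3 and proves the claim.

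The integral in (12) is consequently $o(h_k^\kappa)$ for every polynomial $\gamma$. Replacing both arcs by their Taylor polynomials of degree $\kappa$ changes it by $O(h_k^{\kappa+2})$. Thus $\omega_f(x)$ is degenerate, contradicting property 2. This proves (10), and with it Theorems 1(a) and 2(a). $\square$

### 6.6 Proof of Theorem 4

For the upper bound, take $M$ from (10). For each monomial $\gamma$ of degree at most $M$, average the polynomial $\tilde\gamma$ of Lemma 5 over the readings. This estimates $J_\gamma(x)$ with mean absolute error $O(S^{-1/2})$, uniformly on $Z$. Choose, measurably, a state $\hat x\in Z$ whose moments are closest to these estimates. The triangle inequality and (10) give
$$\mathbb E_x\operatorname{dist}(\hat x,x)^{\kappa^+}\le CS^{-1/2}.$$
Jensen's inequality gives the stated bound.

For the lower bound, the observables in Sections 6.2 and 6.3 have near-collisions of order $\kappa^-$. Take $h=c\,S^{-1/(2\kappa^-)}$, with $c$ small enough that $S\,d_H(x_h,\Psi_hx_h)^2\le1/4$. Squared Hellinger distance is subadditive under products, and total variation distance is at most the Hellinger distance. The two laws of the sample are therefore within total variation distance $1/2$. By Le Cam's two-point argument, every estimator has expected error at least $\operatorname{dist}(x_h,\Psi_hx_h)/4\ge c'h$ at one of the two states. $\square$

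## 7. Examples

### 7.1 Flows on the 2-torus

Theorem 2 is exact when $n=2$. For the torus flows of [8], the least exponent valid for generic observables is $5$ for $d=1$, is $3$ for $d=2$, and is $1$ for $d\ge3$. With two measured quantities, as in those experiments, a cube-root modulus is the best generic guarantee.

### 7.2 The Lorenz 63 system

For the standard parameters, the linearization at the origin has the distinct real eigenvalues $-8/3$ and $(-11\pm\sqrt{1201})/2$. Theorem 3 therefore applies to every window length. Together with Theorem 2(a), it shows that a generic $f:\mathbb R^3\to\mathbb R^2$ has $\kappa(f)=3$ exactly. A generic scalar observable has $5\le\kappa(f)\le13$.

These statements concern generic observables on the phase space $\mathbb R^3$. They do not determine the exponent of a particular coordinate projection restricted to the attractor.

## 8. Conclusion

Away from equilibria and short periodic orbits, the embedding statement of [8] extends to generic partial observations of smooth flows, with a power-law stability estimate. For scalar observables, the best generic exponent is $(1/2+o(1))n^2$. Ordered delay embeddings have exponent 1, while smoothed window measures attain this generically only when the number of measured quantities exceeds the dimension of the state space.

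The lower-order term in the scalar case remains open, as does the leading constant for fixed $d\ge2$. It is also open how much can be gained by designing the observable for a given flow.
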